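# Counting a hidden population exactly from a single respondent-driven sampling survey of an Erdős–Rényi network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yauck et al. (2024) estimate the size $N$ of a hidden population from the coupons left unused in one respondent-driven sampling survey. They state that, for known network density, their estimator equals $N$ with probability tending to one. We determine when any estimator can do so.

The network is Erdős–Rényi with mean degree $\lambda\ge\log N$. Participants take turns recruiting uniformly chosen unrecruited neighbours until they run out of such neighbours or of their $C\ge2$ coupons, with $C$ fixed. The data are the ordered recruitment forest and the degrees.

For a survey that runs until it stops by itself, an exact count is possible if and only if $(1-1/C)\lambda-\log N+\log\log N\to\infty$. For $\lambda\le3\log N$, the whole survey is locally asymptotically equivalent to its sample size and one bit, the parity of the sum of the degrees. This gives the optimal probability of an exact count and the optimal standard error. An explicit estimator attains both without knowing the density.

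Two coupons spent one at a time lower the threshold to that of connectivity, which no link-tracing design can improve. For surveys halted after at most $N^{0.9}$ recruits, with $\lambda=o(N)$, the sample size threshold for consistent estimation is $\min\{(N^2\lambda)^{1/3},(N/\lambda)^2\}$, which peaks at $N^{6/7}$.

*Keywords:* chain-referral sampling; limit experiment; minimax lower bound; Poisson approximation; population size; random graphs.

## 1 Introduction

*Respondent-driven sampling* (RDS) reaches a population that has no sampling frame by letting its members do the recruiting (Heckathorn, 1997). A few *seeds* receive *coupons* and pass them to acquaintances, who are interviewed and receive coupons of their own. The investigator learns who recruited whom, and the number of acquaintances, or *degree*, of each participant. Nobody is interviewed twice and the other ties between participants stay hidden. There are thus no recaptures from which to estimate the population size $N$.

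Several substitutes have been proposed. Handcock et al. (2014) use the decline of degrees during the survey, Berchenko et al. (2017) use recruitment times, and Crawford et al. (2018) impute the hidden ties under an Erdős–Rényi model. Cheng et al. (2020) review the large-sample theory of size estimators. Lower bounds are known for algorithms that query a graph and can recognise vertices (Kanade et al., 2017), which is a different kind of observation.

Yauck et al. (2024) use unused coupons. Under their coupon policy, a participant who does not distribute all $C$ coupons has no unrecruited neighbour left. They derive a censored likelihood on an Erdős–Rényi graph of density $\rho$. Their Proposition 1 states that its maximiser satisfies $\mathbb P[\hat N=N]\to1$ when $\rho$ is known, even for a fixed sample size $n$. This cannot hold in that generality. Their estimator is a function of independent $\mathrm{Bin}(N-i,\rho)$ variables, $i\le n$. For fixed $n$ and $\rho$, the joint laws of these variables under $N$ and $N+1$ are at total variation distance $O(N^{-1/2})$.

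This paper asks how much of that conclusion can be achieved by any estimator, using the degrees as well as the coupon counts. We keep the random graph model and the coupon policy, fix $C\ge2$, and let recruiters choose uniformly. Since Yauck et al. assume a connected network, we take $\lambda=N\rho\ge\log N$. For a survey that runs until it stops, the threshold for an exact count is

$$\lambda=\frac{C}{C-1}\,(\log N-\log\log N).$$

We find the best probability of success at the threshold and the best standard error below it. Both follow from a reduction of the entire survey to its sample size and a parity bit. We then construct a design that removes the factor $C/(C-1)$, and determine what can be learned from a survey that is halted early.

The closest probabilistic work is that of Cousien et al. (2021), who obtain fluid and fluctuation limits for coupon-limited recruitment on Erdős–Rényi graphs with fixed $\lambda$. Malmros et al. (2016) study RDS as an epidemic, and Sapargali et al. (2026) estimate $\rho$ from snowball samples with no coupon limit. Our Poisson limit for the number of people missed is a coupon-limited analogue of classical results for epidemics (Daniels, 1967; Sellke, 1983; Ball and Barbour, 1990), and we borrow Sellke's exposure construction. To our knowledge, the thresholds and the reduction to a parity bit are new.

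Section 2 describes the design and Section 3 gives the main results. Section 4 treats two changes to the protocol. Section 5 evaluates the formulas in the settings of Yauck et al. All proofs are in the Supplementary Material.

## 2 Sampling design

The population is the vertex set of an undirected graph $G$ on $N$ vertices. The number of seeds $s\ge1$ and the number of coupons $C\ge2$ are fixed. People who have not been recruited form the *pool*.

- **Step 1.** The seeds are chosen independently of $G$.
- **Step 2.** Participants are numbered in order of recruitment and take turns in that order. If participant $i$ has $Y_i$ neighbours in the pool at the start of their turn, they recruit $Z_i=Y_i\wedge C$ of them.
- **Step 3.** The survey is *completed* when every participant has had a turn.

A person leaves the pool on receiving a coupon. Yauck et al. instead count the neighbours of $i$ among all the $N-i$ people who follow $i$ or are never sampled. One person may then be counted by two recruiters, although only one can recruit them. Our convention settles this competition. Their likelihood applies the coupon policy to every participant, which corresponds to a completed survey.

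**Definition 1 (Observed data).** The data $\mathbf D$ consist of the sample size $n$, the recruitment forest on $\{1,\dots,n\}$, and the degrees $d_1,\dots,d_n$ in $G$. We write $M=N-n$ for the number of people missed, and

$$B=\Big(\sum_{i=1}^n d_i\Big)\bmod 2$$

for the *parity bit*.

As in Yauck et al., recruitment times serve only to order the sample. A tie between two participants adds two to the sum of degrees, so $B=1$ proves that somebody was missed.

## 3 Methodology

### 3.1 Model assumptions

**Assumption 1 (Random graph model).** $G\sim\mathcal G(N,\rho)$, with $\rho<1$ and $\lambda=N\rho\ge\log N$.

The graph is connected with probability tending to one exactly when $\lambda-\log N\to\infty$ (Erdős and Rényi, 1959). Assumption 1 includes all such densities. We do not condition on connectivity.

**Assumption 2 (Recruitment and reporting).** Each recruit is chosen uniformly among the recruiter's neighbours in the pool. Every coupon handed out is redeemed, and degrees are reported correctly.

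Both assumptions are in force unless stated otherwise. Uniform choice is one of the behaviours that Yauck et al. allow, so our lower bounds also apply when the behaviour is unknown. Limits are taken as $N\to\infty$, and $\rho$ may depend on $N$.

### 3.2 Model and limit experiment

Let $U_i$ be the size of the pool after turn $i$. The pairs between participant $i$ and the pool have not been examined before that turn. Hence $U_0=N-s$ and, given the earlier turns,

$$Y_i\sim\mathrm{Bin}(U_{i-1},\rho),\qquad U_i=U_{i-1}-(Y_i\wedge C),\qquad n=\min\{i:N-U_i=i\}.\tag{1}$$

Put $a=1-1/C$ and $g(x)=\mathbb E[\mathrm{Poi}(x)\wedge C]$. Define $\kappa=\kappa(C)$ and $\mu=\mu(N,\rho)$ by

$$\log\kappa=\int_0^\infty\Big\{\frac1{g(x)}-\frac1C-\frac{\mathbb 1(x\le1)}{x}\Big\}dx,\qquad \mu=\kappa\,\frac N\lambda\,e^{-a\lambda}.\tag{2}$$

The integrand is bounded near zero and is $O(x^{C-1}e^{-x})$ at infinity.

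**Theorem 1 (Number of people missed).** *In a completed survey, $d_{TV}\{M,\mathrm{Poi}(\mu)\}\to0$.*

The exponent has a simple meaning. About $N/C$ participants use all their coupons, and a person can be missed only if they have no tie to the other $aN$.

For lower bounds, we tell the analyst the value of $\rho$ and that $N$ lies in

$$W=\{N_0,N_0+1,\dots,N_0+\lfloor N_0^{1/4}\rfloor\},\qquad\text{where }N_0\rho\ge\log N_0.$$

Let $\mathbb P_N$ be the law of $\mathbf D$ and put $\mu_0=\mu(N_0,\rho)$. Let $M^*\sim\mathrm{Poi}(\mu_0)$. Given $M^*$, let $B^*$ be zero if $M^*=0$ and a fair coin otherwise. Write $\mathbb Q_N$ for the law of $(N-M^*,B^*)$.

**Theorem 2 (Reduction to the sample size and one bit).** *Suppose that $\log N_0\le N_0\rho\le3\log N_0$. For a completed survey, uniformly in $N\in W$:*

*(i) the law of $(n,B)$ is within $o(1)$ of $\mathbb Q_N$ in total variation;*

*(ii) there is a Markov kernel $K$, which depends on $N_0$ and $\rho$ but not on $N$, such that $d_{TV}(\mathbb P_N,\mathbb Q_NK)\to0$.*

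Thus the forest and all the degrees can be simulated from $(n,B)$, up to a vanishing error, without knowing which $N\in W$ is true. The degrees say so little because two ties to missed people look like one unobserved tie between participants.

### 3.3 Inferential procedures for $N$

Let $\bar d$ be the mean degree in the sample. Define

$$\hat\mu=\kappa\,\frac n{\bar d}\,e^{-a\bar d}+\frac{V}{n^{1/4}},\qquad
\hat N=\begin{cases}n+B&\text{if }\hat\mu<2,\\ n+\lfloor\hat\mu\rfloor&\text{if }\hat\mu\ge2,\end{cases}\tag{3}$$

with $\hat\mu=0$ if $\bar d=0$. Here $V$ is an independent uniform variable on $[0,1]$, used only to break ties. The estimator does not involve $\rho$. Put

$$\pi(\mu)=\begin{cases}e^{-\mu}(1+\mu/2)&\text{if }\mu<2,\\ e^{-\mu}\mu^{\lfloor\mu\rfloor}/\lfloor\mu\rfloor!&\text{if }\mu\ge2.\end{cases}$$

**Theorem 3 (Optimal estimation).** *Consider a completed survey.*

*(i) We have $\mathbb P[\hat N=N]=\pi(\mu)+o(1)$. If $\mu\to\infty$, then $(\hat N-N)/\sqrt\mu\to\mathcal N(0,1)$ in distribution.*

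*(ii) Every estimator $\tilde N$, even one that uses $\rho$ and $N_0$, satisfies*

$$\frac1{|W|}\sum_{N\in W}\mathbb P_N[\tilde N=N]\le\pi(\mu_0)+o(1).$$

*If $\mu_0\to\infty$, then for every $z>0$ it also satisfies*

$$\frac1{|W|}\sum_{N\in W}\mathbb P_N\big[|\tilde N-N|\le z\sqrt{\mu_0}\big]\le\mathbb P\big[|\mathcal N(0,1)|\le z\big]+o(1).$$

**Corollary 1 (Threshold for an exact count).** *An estimator that equals $N$ with probability tending to one, uniformly on $W$, exists if and only if*

$$(1-1/C)N_0\rho-\log N_0+\log\log N_0\to\infty.$$

If $a\lambda=\log N-\log\log N+x$ with $x$ fixed, the optimal probability of success tends to $\pi(a\kappa e^{-x})$. Below the threshold, the optimal standard error is $\sqrt\mu$, which is $o(N^{1/(2C)})$ by (2).

The lower bounds also hold for a survey halted by any rule based on the data, since its record is a function of the completed survey.

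## 4 Departures from the coupon distribution policy

### 4.1 Holding a coupon in reserve

The factor $C/(C-1)$ arises because early participants spend all their coupons while recruits are plentiful. The following version of depth-first search (see, for example, Krivelevich and Sudakov, 2013) avoids this.

**Definition 2 (Reserve design).** Each participant has two coupons. At each step, the most recent participant who still holds a coupon tries to recruit one neighbour from the pool. If there is none, that participant *fails* and returns their remaining coupons. The survey ends when nobody holds a coupon.

By a *link-tracing design* we mean any design whose data are a possibly randomised function of the components containing the seeds, viewed as an unlabelled graph with the seeds marked.

**Theorem 4 (An optimal design).**

*(i) If $\lambda-\log N\to\infty$, the reserve design has $\mathbb P[n=N]\to1$.*

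*(ii) If $0\le\lambda-\log N=O(1)$, no link-tracing design can distinguish $N$ from $N+1$ with error probabilities tending to zero, even with unlimited coupons and known $\rho$.*

### 4.2 Halting at a target sample size

Return to the design of Section 2, but halt it as soon as $n$ people have been recruited, where $n$ is fixed in advance. Define

$$n_*=\min\{(N^2\lambda)^{1/3},\ (N/\lambda)^2\}.$$

Take $n$ even, discarding one participant if necessary. Let $x_i=d_i$ for seeds and $x_i=d_i-1$ otherwise, and let $\bar x$ be their mean. Put

$$\hat\theta_1=\frac4{n^2}\Big(\sum_{i\le n/2}x_i-\sum_{i>n/2}x_i\Big),\qquad
\hat\theta_2=\frac1{\bar x^2}\Big\{\bar x-\frac1n\sum_{l\le n/2}(x_{2l}-x_{2l-1})^2\Big\}.$$

Let $\check N=1/\hat\theta_1$ if $\bar x^3\le n^2$, and $\check N=1/\hat\theta_2$ otherwise. Set $\check N=n$ when this is undefined. The first statistic measures the decline of degrees, as in Handcock et al. (2014). The second adapts the moment estimator of a binomial size (Olkin et al., 1981).

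**Theorem 5 (Sample size threshold).** *Suppose that $\log N\le\lambda=o(N)$ and $n\le N^{0.9}$. With probability tending to one, the survey reaches size $n$ and every finished turn has $Z_i=C$. Moreover:*

*(i) if $n/n_*\to0$, the laws of the data under $\mathcal G(N,\lambda/N)$ and $\mathcal G(N',\lambda/N')$ are at total variation distance $o(1)$, uniformly over all $N'\ge N$;*

*(ii) if $n/n_*\to\infty$, then $\check N/N\to1$ in probability.*

In this range the coupon counts carry no information, and everything must come from the degrees. The threshold $n_*$ is not monotone in the density. It increases up to $\lambda=N^{4/7}$, where it equals $N^{6/7}$, and then decreases.

## 5 Application to published study settings

The figures in this section come from substitution in asymptotic formulas. They are not finite-sample guarantees.

The simulations of Yauck et al. use $\rho=0.01$ and $N=5000$ or $10\,000$. Then $n_*$ is about $1100$ or $2200$, above the sample sizes of 500 and 1000 in their Table 1. Those simulations set $C$ to a quartile of the neighbour counts, which means dozens of coupons per person. Theorem 5 suggests that their precision should not be expected with three or six coupons.

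Their Estonian dataset has $n=600$, $C=3$ and $\bar d=17$, so the main term of $\hat\mu$ is about $4\times10^{-4}\kappa$. If the network were Erdős–Rényi and every participant had obeyed the coupon policy, this would indicate that nobody was missed. We read this as a measure of how strong the assumptions are.

## 6 Discussion

On Erdős–Rényi networks with $\lambda\ge\log N$, the coupon policy permits an exact count from a completed survey, but only above the threshold of Corollary 1. At and below that threshold, no estimator based on the forest and the degrees improves on (3) in the sense of Theorem 3. This includes estimators that impute the hidden ties. An improvement requires a different design, such as that of Theorem 4, or additional data.

The results rely on a homogeneous network, exact degrees and full compliance. The parity bit, in particular, is destroyed by a single misreported degree, although the threshold in Corollary 1 is already attained by $n$ alone. We have not modelled the calendar times of recruitment, which could carry further information.

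## SUPPLEMENTARY MATERIAL

We write "w.h.p." for "with probability tending to one". Constants may depend on $C$ and $s$. Let $X$ be a sum of independent Bernoulli$(p_j)$ variables, with mean $\nu$. Then

$$d_{TV}\{X,\mathrm{Poi}(\nu)\}\le(1\wedge\nu^{-1})\sum_jp_j^2\tag{4}$$

by Barbour and Hall (1984), and

$$\mathrm{KL}\{X\,\|\,\mathrm{Poi}(\nu)\}\le\frac1\nu\sum_j\frac{p_j^3}{1-p_j}\tag{5}$$

by Kontoyiannis et al. (2005). We also use the Hellinger bound $d_{TV}\{\mathrm{Poi}(x),\mathrm{Poi}(y)\}\le|\sqrt x-\sqrt y|$.

In Appendices A–C we assume $\log N\le\lambda\le4\log N$ unless stated otherwise, and put $\eta=N^{-0.29}$. Since $a\ge1/2$,

$$\mu\le\kappa\sqrt N/\lambda,\qquad \mu\sqrt\rho\to0,\qquad \sqrt\mu=o(N^{1/4}).\tag{6}$$

The estimates hold along every sequence in this range, and hence uniformly over it.

### Appendix A. Proof of Theorem 1

Continue the Markov chain (1) for all $i\ge0$, ignoring the stopping rule.

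**Step 1: the survey does not stop early.** The queue length $N-U_i-i$ starts at $s$ and has increments $Z_i-1\ge-1$. While the pool has size at least $N/20$, the increment is at least one with conditional probability at least $1-\varepsilon$, where $\varepsilon\to0$. A $\pm1$ random walk with downward probability $\varepsilon$ reaches zero from $s$ with probability at most $\varepsilon/(1-\varepsilon)$. Therefore $n>0.95N$ w.h.p.

**Step 2: the time at which the pool becomes small.** Let

$$u=\lfloor N^{3/5}\rfloor,\qquad k=\min\{i:U_i\le u\},\qquad \Phi(v)=\int_{\rho u}^{\rho v}\frac{dx}{g(x)}.$$

We have $0\le g'\le1$ and $g(x)\ge1-e^{-x}\ge(x\wedge1)/2$. For $v>u$, it follows that $\rho/g(\rho v)=O(1/u)$. It also follows that $g(\rho v')/g(\rho v)=1+O(1/u)$ for $v-C\le v'\le v$. So if $U_{i-1}=v>u$, then

$$\Phi(U_{i-1})-\Phi(U_i)=\frac{\rho Z_i}{g(\rho v)}\{1+O(1/u)\}.$$

By (4), the conditional mean of $Z_i$ is $g(\rho v)\{1+O(\rho)\}$. The displayed increment therefore has conditional mean $\rho\{1+O(1/u)\}$. It is nonnegative and $O(1/u)$, so its conditional second moment is $O(\rho/u)$. Summing and applying Chebyshev's inequality to the martingale part gives

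$$\Phi(U_0)-\Phi(U_{k\wedge N})=\rho(k\wedge N)+O_P(\sqrt{\lambda/u})=\rho(k\wedge N)+o_P(\eta).\tag{7}$$

By (2) and the bounds on its integrand,

$$\Phi(U_0)=\frac\lambda C+\log\frac\kappa{\rho u}+O(\rho u+\lambda^{C-1}e^{-\lambda}).$$

The error is $o(\eta)$, and $\Phi(U_0)\le0.9\lambda$ for large $N$. If $k>N$, the left side of (7) is at most $0.9\lambda$, whereas $\rho(k\wedge N)=\lambda$. Hence $k\le N$ w.h.p. Since $\Phi(U_k)=O(1/u)$,

$$\rho k=\frac\lambda C+\log\frac\kappa{\rho u}+o_P(\eta).\tag{8}$$

In particular, $k\le0.91N<n$ w.h.p.

**Step 3: the last turns.** Condition on the chain up to time $k$. Let $\tilde U_i$, $i\ge k$, start from $U_k$ and lose each member independently with probability $\rho$ at every step. We can couple $U$ and $\tilde U$ so that they agree until $\tilde U$ loses more than $C$ members in one step. The probability that this happens by time $N$ is at most $N(\rho u)^3\to0$.

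Conditionally, $\tilde U_N$ is binomial. By (8), its mean is

$$U_k(1-\rho)^{N-k}=\mu\{1+o_P(\eta)\},$$

and its success probability is $O_P(\mu/u)=o_P(1)$. Now (4), the Hellinger bound and (6) give $d_{TV}\{U_N,\mathrm{Poi}(\mu)\}\to0$.

It remains to show that $M=U_N$ w.h.p. Recall that $M=U_n$ and $n=N-M$. From $n\ge k$ we get $M\le u$, and hence $M\le U_{N-u}$. The conditional mean of $\tilde U_{N-u}$ is $\mu\{1+o_P(1)\}$. By (6), it follows that $M\le h=\lceil\rho^{-1/2}\rceil$ w.h.p., so that $U_N\le M\le U_{N-h}$. Finally, $\tilde U_{N-h}-\tilde U_N$ has conditional mean $O_P(\mu\rho h)=o_P(1)$.

**Step 4: larger densities.** The transition (1) can be written as

$$U_i=\max\{U_{i-1}-C,\ \mathrm{Bin}(U_{i-1},1-\rho)\}.$$

This is stochastically increasing in $U_{i-1}$ and decreasing in $\rho$. So $M$ is stochastically decreasing in $\rho$. At $\lambda=4\log N$ we have $\mu\to0$. Hence, for all larger $\lambda$, $M=0$ w.h.p. and $\mu\to0$. ∎

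### Appendix B. Proof of Theorem 2

**Step 1: an exposure construction.** Put $\beta=-\log(1-\rho)$. Give each pair of people an independent standard exponential variable $X_{vw}$, and let the pair be a tie when $X_{vw}\le\beta$.

During turn $i$, a clock runs from zero, and a pool member $v$ is recruited when the clock reaches $X_{iv}$. The turn ends at the $C$th recruitment or at time $\beta$, whichever comes first. Call its length $T_i$. This produces the design of Section 2 under Assumption 2.

Place the turns end to end and let $\tau=\sum_{i\le n}T_i$. Let $\omega=(e_1,\dots,e_{n-s})$ list the recruitment epochs on this time scale. The vector $\omega$ determines the forest and all the $T_i$, by a rule that involves only $\beta$, $C$ and $s$. The set of vectors that describe a completed survey of size $m$ does not depend on $N$. For $N\ge m$, the density of $\omega$ on that set is

$$\frac{(N-s)!}{(N-m)!}\exp\Big\{-\sum_je_j-(N-m)\tau\Big\}.\tag{9}$$

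Indeed, the first factor counts the possible sequences of recruits, and every pool member is recruited at rate one. Equivalently, the epochs are the order statistics of $N-s$ independent standard exponentials, observed up to the stopping time $\tau$.

**Step 2: the forest adds nothing to the sample size.** The order statistic at which $u$ people remain has mean $\log(N/u)+O(1/u)$ and variance at most $1/u$. W.h.p. it falls in turn $k$, and $N-n\le u$. At most $u$ later turns are shorter than $\beta$. Using (8) and $\beta=\rho+O(\rho^2)$, we obtain

$$\tau=\log(N/u)+\rho(N-k)+o_P(\eta)=a\lambda+\log(\lambda/\kappa)+o_P(\eta).\tag{10}$$

As $N$ ranges over $W$, the main term varies by $O(\rho N_0^{1/4})=o(\eta)$. Let $t_0$ be its value at $N_0$. The event $\mathcal E=\{|\tau-t_0|\le N_0^{-0.29}\}$ then holds w.h.p., uniformly on $W$.

By (9), the density of $\omega$ given $n=m$ and $\mathcal E$ is proportional to

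$$\exp\Big\{-\sum_je_j-(N_0-m)\tau\Big\}\times\exp\{-(N-N_0)(\tau-t_0)\}.$$

The second factor is $1+O(N_0^{-0.04})$. Let $K_m$ be the law obtained by normalising the first factor on $\{n=m\}\cap\mathcal E$, defined arbitrarily if that set is null. It does not depend on $N$.

Also, $\sqrt\mu$ varies by $o(1)$ over $W$. By Theorem 1, the law of $\omega$ is therefore within $o(1)$ of the law obtained by drawing $n=N-M^*$ and then $\omega\sim K_n$.

**Step 3: the degrees given the exposures.** Condition on $\omega$, and number the missed people $n+1,\dots,N$. Consider a pair $i<j$ with $i\le n$ that is not an edge of the forest.

- If $j$ was already a participant before turn $i$, then $X_{ij}$ was never examined. The pair is a tie with probability $\rho$.
- Otherwise we know only that $X_{ij}>T_i$. The pair is a tie with probability $p_i=1-e^{-(\beta-T_i)}\le\rho$.

These ties are independent, because the conditioning constrains each $X_{ij}$ separately. The degree vector is therefore $d^\circ+b$. Here $d^\circ$ counts ties within the sample, and its conditional law does not depend on $N$. The $b_i\sim\mathrm{Bin}(M,p_i)$ are independent of each other and of $d^\circ$.

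Put $\gamma=\sum_{i\le n}p_i\le\lambda$. By (10),

$$\gamma\ge(1-\beta)(n\beta-\tau)=\lambda/C-\log\lambda+O_P(1),$$

so $\gamma\to\infty$ in probability.

By (4), replacing the $b_i$ by independent $\mathrm{Poi}(Mp_i)$ variables costs at most $M\rho\lambda$ in total variation. After this replacement,

$$b=\sum_{l\le L}\mathbf 1_{I_l},\qquad L\sim\mathrm{Poi}(M\gamma),$$

where $\mathbf 1_i$ is the $i$th unit vector and the $I_l$ are independent with $\mathbb P[I_l=i]=p_i/\gamma$.

**Step 4: two outside ties look like one inside tie.** We claim that, given $\omega$,

$$d_{TV}(d^\circ+\mathbf 1_{I_1}+\mathbf 1_{I_2},\ d^\circ)\le\delta:=\rho+\frac{(C+2)\rho+2\sqrt\rho}{\gamma}.\tag{11}$$

Let $e=\{i,j\}$, $i<j\le n$, range over the non-forest pairs whose tie probability $r_e$ is positive. By Step 3, $p_i\le r_e\le\rho$. Let $\xi=(\xi_e)$ be the tie indicators, and put $q_e=\mathbb P[\{I_1,I_2\}=e]=2p_ip_j/\gamma^2$.

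Form $\xi'$ by adding the edge $\{I_1,I_2\}$ to $\xi$. If this creates a loop or repeats an existing edge, send $\xi'$ to a separate failure state. For every binary vector $y$,

$$\mathbb P[\xi'=y]=\mathbb P[\xi=y]\,w(y),\qquad w(y)=\sum_eq_e\,y_e\,\frac{1-r_e}{r_e}.$$

Since $\mathbb Ew(\xi)\le1$, it follows that

$$d_{TV}(\xi',\xi)=\mathbb E\{1-w(\xi)\}_+\le1-\mathbb Ew(\xi)+\sqrt{\operatorname{Var}w(\xi)}.$$

Given $I_1$, at most $C+2$ values of $I_2$ produce a loop or a forest edge. Each has probability at most $\rho/\gamma$. Hence

$$\mathbb Ew(\xi)=\sum_eq_e(1-r_e)\ge1-\rho-(C+2)\rho/\gamma.$$

Moreover,

$$\operatorname{Var}w(\xi)\le\sum_e\frac{q_e^2}{r_e}\le\frac4{\gamma^4}\sum_{i<j}p_ip_j^2\le\frac{4\rho}{\gamma^2}.$$

Passing from edges to degrees proves (11).

**Step 5: the kernel.** Adding the same independent vector to two random vectors does not increase their total variation distance. Given $L$, we may therefore use (11) to remove the $I_l$ two at a time. The expected cost, including the Poisson replacement, is at most

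$$M\rho\lambda+\delta M\gamma/2=O(M\sqrt\rho).$$

This tends to zero in probability by Theorem 1 and (6).

What remains is $d^\circ+(L\bmod2)\mathbf 1_{I_1}$. The probability that $L$ is odd is $(1-e^{-2M\gamma})/2$. It is zero if $M=0$, and within $e^{-2\gamma}$ of $1/2$ otherwise. So $L\bmod2$ can be replaced by $B^*$ at a cost of $o(1)$.

Define $K$ as follows. Given a sample size $m$ and a bit $b_0$, draw $\omega\sim K_m$. Then draw $d^\circ$ and $I_1$ given $\omega$, and output the forest with degrees $d^\circ+b_0\mathbf 1_{I_1}$. The output is arbitrary where this is undefined.

Steps 2–5 prove (ii). W.h.p. the output has sample size $m$ and parity $b_0$, so (i) follows from (ii). ∎

### Appendix C. Proofs of Theorem 3 and Corollary 1

**Part (i).** The total degree of $G$ is $N\lambda+O_P(\sqrt{N\lambda})$, and its maximum degree is $O_P(\lambda)$. Also $M=O_P(\sqrt N/\lambda)$. Hence $\bar d=\lambda+O_P(\sqrt{\lambda/N})$, and

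$$\kappa(n/\bar d)e^{-a\bar d}=\mu\{1+o_P(\eta)\}.$$

By passing to subsequences, we may assume that $\mu\to\infty$ or that $\mu$ is bounded.

In the first case, (6) gives $\hat N-N=\mu-M+o_P(\sqrt\mu)$. Theorem 1 yields asymptotic normality, and both $\mathbb P[\hat N=N]$ and $\pi(\mu)$ tend to zero.

In the second case, put $\mu'=\mu+VN^{-1/4}$, which is independent of the data. Since $\hat\mu=\mu'+o_P(N^{-1/4})$ and $V$ is uniform, $\lfloor\hat\mu\rfloor=\lfloor\mu'\rfloor$ w.h.p. By Appendices A and B, $M$ is asymptotically $\mathrm{Poi}(\mu)$, and $B$ is asymptotically a fair coin given $M\ge1$. The guess $M=B$ thus succeeds with probability $e^{-\mu}(1+\mu/2)+o(1)$. The guess $M=j$ succeeds with probability $e^{-\mu}\mu^j/j!+o(1)$. Given $V$, the probability of success is therefore $\pi(\mu')+o(1)$. This is $\pi(\mu)+o(1)$ because $\pi$ is continuous.

If $\lambda>4\log N$, then w.h.p. $M=B=0$ and $\bar d\ge3\log N$. In that case $\hat\mu<2$ and $\hat N=N$ for large $N$, while $\pi(\mu)\to1$.

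**Part (ii).** If $N_0\rho>3\log N_0$, then $\mu_0\to0$ and there is nothing to prove. Otherwise, Theorem 2 allows us to work under $\mathbb Q_N$. Randomised rules are mixtures, so it suffices to consider a deterministic rule $t(m,b)$.

By (6), we can choose $H=o(|W|)$ with $H/(1+\sqrt{\mu_0})\to\infty$. Uniformly in $N\in W$, the observation $N-M^*$ lies w.h.p. in the set $J$ of integers within distance $H$ of $W-\mu_0$. For any $v\ge0$,

$$\sum_{N\in W}\mathbb Q_N[|t-N|\le v]\le o(|W|)+\sum_{m\in J}\sum_{b=0}^1\mathbb P\big[|m+M^*-t(m,b)|\le v,\ B^*=b\big].$$

Since $|J|=\{1+o(1)\}|W|$, the average probability of success is at most

$$\sum_{b=0}^1\sup_y\mathbb P[|M^*-y|\le v,\ B^*=b]+o(1).$$

For $v=0$, the sum equals $\max(e^{-\mu_0},p_*/2)+p_*/2$, where $p_*=\max_{j\ge1}\mathbb P[M^*=j]$. This is $\pi(\mu_0)$. For $v=z\sqrt{\mu_0}$ with $\mu_0\to\infty$, the central limit theorem gives the second bound. ∎

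**Corollary 1.** We have $\pi(\mu)\to1$ if and only if $\mu\to0$. By (2), this holds if and only if $a\lambda-\log N+\log\lambda\to\infty$. For $\lambda\le4\log N$, the term $\log\lambda$ differs from $\log\log N$ by a bounded amount. For larger $\lambda$, both versions of the expression diverge. ∎

### Appendix D. Proof of Theorem 4

**Part (i).** Use the exposure construction, pausing each participant's clock between attempts. Every pool member is still recruited at rate one. So the people missed correspond to those of $N-s$ independent standard exponentials that exceed the total clock time $\tau$.

While the pool has size at least $N/20$, each attempt succeeds with conditional probability $1-o(1)$. A success raises the number of coupons held by one, and a failure lowers it by at most two. Comparison with a random walk gives $n>0.95N$ w.h.p.

Let $n_j$ be the number of participants with $j$ recruits. Counting the edges of the forest gives $n_2=n_0-s$. Each non-seed makes a first attempt immediately after being recruited, and these attempts face distinct pool sizes. Hence

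$$\mathbb En_2\le\sum_{v\ge0}(1-\rho)^v=1/\rho.$$

Everyone with fewer than two recruits eventually fails, and so contributes $\beta\ge\rho$ to $\tau$. Thus $\tau\ge\rho n-O_P(1)$.

It follows that $\tau\ge0.9\lambda$ w.h.p., so $\rho M=O_P(\lambda e^{-0.9\lambda})=o_P(1)$. Therefore $\tau\ge\lambda-O_P(1)$. The largest exponential is $\log N+O_P(1)$, so $M=0$ w.h.p.

**Part (ii).** Fix an unlabelled connected graph on $N$ vertices, with the seeds marked. In a population of size $N+1$, the seeds' components form this graph exactly when one non-seed is isolated and the others form the graph. The probability is therefore $(N+1-s)(1-\rho)^N$ times the probability in a population of size $N$.

This factor is bounded away from zero. Moreover, $\mathcal G(N,\rho)$ is connected with probability at least $e^{-1}-o(1)$ (Erdős and Rényi, 1959). So the total variation distance between the two laws is bounded away from one. ∎

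### Appendix E. Proof of Theorem 5

Steps 1–3 use only that $\lambda\to\infty$, $n\le e^{0.9\lambda}$, $n/N\to0$ and $\rho\to0$. They therefore hold uniformly when $(N,\rho)$ is replaced by $(N',\lambda/N')$ with $N'\ge N$.

**Step 1: revealing one recruit at a time.** Call the forest in which every finished turn has $C$ recruits the *full forest*. Let $\mathcal F_i$ record the forest on the first $i$ participants, all ties among them, and their degrees. It determines the number $r_j$ of current pool neighbours of each $j\le i$.

Given $\mathcal F_i$, the pool neighbourhoods are independent uniform subsets of these sizes, and the pairs within the pool are unexamined. This follows by induction. The recruiter picks a uniform element $v$ of their own subset. Revealing which other subsets contain $v$ leaves the remainders independent and uniform, and the pool neighbourhood of $v$ is fresh.

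Let $\sigma$ be the first $i$ at which either $d_i>5\lambda$, or the participant $J$ who recruits $i+1$ in the full forest has no pool neighbour. For $i<\sigma\wedge n$, given $\mathcal F_i$,

$$x_{i+1}\sim\mathrm{Bin}(N-i-1,\rho)+\sum_{j\le i,\ j\ne J}\mathrm{Bernoulli}\Big(\frac{r_j}{N-i}\Big),\tag{12}$$

with independent terms. If $i+1$ is a seed, no term is omitted and we set $r_J=0$. For large $N$, all success probabilities in (12) are at most $6\rho$, and the mean $\nu_i$ is at most $1.1\lambda$.

By Chernoff's bound, the conditional probability that $d_{i+1}>5\lambda$ is at most $e^{-2\lambda}$. By (1), a turn that starts with a pool of size at least $N-n$ has $Y_i<C$ with probability $O(\lambda^{C-1}e^{-0.95\lambda})$. A union bound gives $\sigma\ge n$ w.h.p., which proves the first assertion. All sums and martingales below are stopped at $\sigma$.

**Step 2: the conditional mean.** Put $S_i=\sum_{j\le i}r_j$ and

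$$A_i=\frac{S_i}{N-i}+(N-i)\rho.$$

Then $A_0=\lambda$ and $\nu_i=A_i+O(\rho)$.

To obtain $S_{i+1}$ from $S_i$, add the binomial term in (12) and subtract the Bernoulli terms. Subtract one more if $i+1$ is not a seed. Therefore

$$\mathbb E[A_{i+1}-A_i\mid\mathcal F_i]=-\frac{\mathbb 1(i\ge s)-r_J/(N-i)}{N-i-1},\qquad
\operatorname{Var}(A_{i+1}\mid\mathcal F_i)=O(\lambda/N^2).\tag{13}$$

It follows that, uniformly in $i<\sigma\wedge n$,

$$\nu_i=\lambda-\{1+o(1)\}\frac iN+\zeta_i+O(\rho),\tag{14}$$

where $\zeta$ is a martingale with $\mathbb E\zeta_i^2=O(n\lambda/N^2)$.

**Step 3: the lower bound.** For $i\ge\sigma$, replace $x_{i+1}$ by an independent $\mathrm{Poi}(\lambda)$ variable. W.h.p. this changes nothing. For $i<\sigma$, (5) and (12) bound the conditional divergence of $x_{i+1}$ from $\mathrm{Poi}(\lambda)$ by

$$O(\rho^2)+\nu_i\log(\nu_i/\lambda)+\lambda-\nu_i\le O(\rho^2)+(\nu_i-\lambda)^2/\lambda.$$

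By the chain rule, convexity of divergence and (14),

$$\mathrm{KL}\{(x_1,\dots,x_n)\,\|\,\mathrm{Poi}(\lambda)^{\otimes n}\}=O\Big(n\rho^2+\frac{n^3}{N^2\lambda}+\frac{n^2}{N^2}\Big).$$

If $n/n_*\to0$, this tends to zero. The bound only decreases when $N$ is replaced by $N'$. By Pinsker's inequality, all these laws of the data are within $o(1)$ of a single law: the full forest with independent $\mathrm{Poi}(\lambda)$ values $x_i$. This proves (i).

**Step 4: the upper bound.** Let $\epsilon_{i+1}=x_{i+1}-\nu_i$. These are martingale differences with conditional second moment $O(\lambda)$ and fourth moment $O(\lambda^2)$. By (14), $\bar x/\lambda\to1$ in probability, and

$$N\hat\theta_1=1+o(1)+O_P\Big(\sqrt{N^2\lambda/n^3}+\sqrt{\lambda/n}+\lambda/n\Big).$$

Since $\lambda/n\le N^2\lambda/n^3$, we get $N\hat\theta_1\to1$ in probability whenever $n^3/(N^2\lambda)\to\infty$.

Next, (13) shows that $\nu_{i+1}-\nu_i$ has second moment $O(\rho^2)$. Expanding the squares in $\hat\theta_2$ and applying the Cauchy–Schwarz inequality gives

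$$n\bar x^2\hat\theta_2=\sum_{i\le n}(x_i-\epsilon_i^2)+2\sum_{l\le n/2}\epsilon_{2l-1}\epsilon_{2l}+O_P(n\rho\sqrt\lambda).$$

The conditional mean of $x_i-\epsilon_i^2$ is the sum of the squared success probabilities in (12), which is $\lambda\rho\{1+O(n/N)\}$. The centred terms of the first sum and the terms of the second are martingale differences with variance $O(\lambda^2)$. Hence

$$N\hat\theta_2=1+o_P(1)+O_P\{(n\rho^2)^{-1/2}\}.$$

If $n/n_*\to\infty$, the larger of $n^3/(N^2\lambda)$ and $n\rho^2$ diverges. Their ratio is $n^2/\lambda^3$. Since $\bar x/\lambda\to1$, the rule defining $\check N$ selects w.h.p. a statistic whose corresponding quantity is at least half the larger one. This proves (ii). ∎
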